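# Minimax Sample Complexity of Utility-based Shortfall Risk Optimization under Second-Moment Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples of a payoff and its gradient are needed to minimize utility-based shortfall risk (UBSR), in the worst case over dimensions and bounded feasible sets. We assume that the loss and the payoff gradient have bounded second moments. The answer depends on the growth order $a$ of the loss function and on a bound $T^2\le\infty$ on the variance of the loss-weighted gradient. Suppose the objective is smooth, $a<\infty$, and the derivative of the loss is bounded away from zero and has a Lipschitz logarithm. Then the sample complexity is of order $\min\{T^2/\epsilon,\epsilon^{-a}\}$ for strongly convex objectives and $\min\{T^2/\epsilon^2,\epsilon^{-2a}\}$ for convex objectives. For the squared gradient mapping of non-convex objectives it is $\min\{T^2/\epsilon^2,\epsilon^{-1-a}\}$. In particular, the strongly convex and convex bounds $\epsilon^{-2}$ and $\epsilon^{-4}$ of Gupte, Prashanth and Bhat remain attainable without their assumption $T<\infty$. They are then optimal, even if all the other assumptions of that work are kept. For concave payoffs, convex losses and a risk of known range, with no bound on $T$, the complexity is $\epsilon^{-(4-2/a)}$, or $\epsilon^{-(3-2/a)}$ under strong convexity when $a\ge2$. This includes entropic risk, for which $a=\infty$. The lower bounds require the moment and smoothness constants to exceed a threshold that depends only on the loss.

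## 1 Introduction

A decision maker in finance who is concerned about rare, large losses minimizes a risk measure instead of an expectation. Utility-based shortfall risk [2] is a standard choice. For a payoff $F(\theta,\xi)$, an increasing loss function $l$ and a threshold $\lambda$, it is
$$h(\theta)=\inf\{t:\ \mathbb E\,l(-F(\theta,\xi)-t)\le\lambda\}.$$

Gupte, Prashanth and Bhat [1] minimize $h$ from samples of $(F,\nabla F)$, allowing unbounded payoffs. Up to logarithms, their method uses $O(\epsilon^{-2})$ samples for strongly convex $h$, and they report $O(\epsilon^{-4})$ for convex and non-convex $h$. They bound the second moments of the payoff gradient and of the loss in their Assumptions 5 and 7. Their Assumption 6 also bounds by $T^2$ the variance of the *product* $l'(-F-h)\nabla F$. That variance can be very large when a rare event makes both factors large, and the constants in [1] grow with it. We ask what the best possible guarantee is for each $T$, including $T=\infty$.

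**Our contributions.** A loss has order $a$ if, roughly, it grows like $u^a$, with $a=\infty$ for the exponential loss (Definition 1). We prove the following dimension-free sample complexities, with matching upper and lower bounds and no logarithmic factors.

| Setting | Strongly convex | Convex | Non-convex |
|---|---|---|---|
| Smooth $h$, regular loss, $a<\infty$ | $\min\{T^2\epsilon^{-1},\epsilon^{-a}\}$ | $\min\{T^2\epsilon^{-2},\epsilon^{-2a}\}$ | $\min\{T^2\epsilon^{-2},\epsilon^{-1-a}\}$ |
| Concave payoff, convex loss, bounded $h$, $T=\infty$, $a\le\infty$ | $\epsilon^{-(3-2/a)}$ if $a\ge2$ | $\epsilon^{-(4-2/a)}$ | not applicable |

The non-convex error is the squared gradient mapping. The lower bounds hold once the constant $K$ that defines the problem class exceeds a threshold depending on the loss. The table has three consequences.

First, every loss admitted by the convergence theorems of [1] has order at most $2$. Assumption 6 can therefore be deleted without worsening the exponents of [1], provided the algorithm is changed.

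Second, after this deletion the strongly convex exponent $2$ and the convex exponent $4$ cannot be improved. This holds for the s-Quadratic loss used in [1], with all six remaining assumptions in force (Corollary 11).

Third, for entropic risk with $T=\infty$ there is no dimension-free guarantee at all, even when $h$ is a quadratic. Concavity of the payoff restores one, but $\Theta(\epsilon^{-4})$ samples are needed already for affine payoffs.

**Related work.** Hu and Zhang [3] analyze an estimator of the UBSR derivative asymptotically, and Hegde et al. [4] give finite-sample upper bounds for a scalar parameter. The approach of [1] is carried over to optimized certainty equivalents in [6]. Ramaswamy and Prashanth [5] obtain an $n^{-1/2}$ bound for bounded linear regression with a convex Lipschitz loss. In distributionally robust optimization, Levy et al. [7] prove $\epsilon^{-2}$ bounds, optimal up to logarithms, for CVaR and $\chi^2$ penalties with bounded Lipschitz costs. Li [8] relates the cost of estimating a $\phi$-divergence risk to the growth of $\phi$.

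The closest lower bounds concern unbiased gradient oracles with a finite $p$-th moment [9, 10]. Hölder's inequality gives the weighted gradient a moment of order $p=2a/(2a-1)$, and the first row of the table at $T=\infty$ has the same exponents as those works for this $p$. Their results do not imply ours, for three reasons.

1. Our oracle also returns values, and its gradients must be derivatives of sample paths whose loss has bounded variance everywhere. A hard instance must respect all these constraints.
2. Our oracle does not supply unbiased gradients, because the weight depends on the unknown $h(\theta)$.
3. The moment count can give the wrong answer. For concave payoffs and a quadratic loss it predicts $\epsilon^{-4}$ in the convex case, whereas the true complexity is $\epsilon^{-3}$.

We use several known devices. Capping weights comes from truncated importance sampling [11], and freezing the risk level during a subproblem appears in [5]. Geometric batch sizes, the gradient mapping analysis and primal-dual stochastic approximation follow [17], [16] and [15], respectively. The non-convex instance adapts the chain of [12] and the rare-revelation argument of [13]. Hiding a direction behind a flat region is standard in oracle complexity; see [14].

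**Organization of the paper.** Section 2 defines the problem classes, and Section 3 treats gradient estimation. Sections 4 and 5 prove the two rows of the table. Section 6 concludes, and the appendix contains two elementary lemmas.

**Notation.** We write $f=-F$ for the cost, $\|\cdot\|$ for the Euclidean norm, $\Pi_A$ for the projection onto $A$, and $u^+=\max\{u,0\}$. Positive constants $c,C$ may change from line to line. They depend only on the loss and on the constants $K,\mu$ below, and never on $d$, $T$ or $\epsilon$. The constants $c_l,C_l,K_0,m_0$ depend only on the loss. Throughout, $\epsilon$ is smaller than a suitable constant $c$.

## 2 UBSR under Second-Moment Assumptions

The loss $l$ is non-decreasing and continuously differentiable, and $\lambda$ lies in the interior of its range. Choose $u_0$ with $l(u_0)=\lambda$ and replace $l$ by $l(u_0+\cdot)-\lambda$. This shifts $h$ by a constant, so we assume $l(0)=\lambda=0$.

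### 2.1 Growth order of a loss function

**Definition 1.** Let $a\in[1,\infty]$ and $\beta=1-1/a$. The loss has *order at most $a$* if, for some $B\ge1$,
$$l'(u)\le B(1+|l(u)|)^\beta\qquad\text{for all }u.$$
It has *order $a$* if also $l'(u)\ge B^{-1}(1+l(u))^\beta$ for $u\ge0$. It is *regular* if $l'\ge b>0$ and $\log l'$ is Lipschitz.

By Grönwall's inequality, every loss of order at most $a$ satisfies
$$1+|l(u+\tau)|\le e^{B|\tau|}(1+|l(u)|).\tag{1}$$

**Lemma 2.** *If $l'\ge b>0$ and $l'$ is $S$-Lipschitz, as in Assumptions 1 and 3 of [1], then $l$ is regular and has order at most $2$.*

**Proof.** Almost everywhere, $|(\log l')'|\le S/b$ and $|(l'^2)'|\le2Sl'$. Integrating the second bound gives $l'(u)^2\le l'(0)^2+2S|l(u)|$. $\square$

The following convex losses from [1] are written before normalization.

1. The polynomial loss $(u^+)^a/a$, with $a>1$, has order $a$.
2. The exponential loss, which gives entropic risk, has order $\infty$.
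3. The s-Quadratic loss is proportional to $u\log(1+e^u)$ for $u\ge0$ and to $u\log2$ for $u<0$. It satisfies the hypotheses of Lemma 2 and has order $2$.

### 2.2 Problem classes

Put $X_\theta=f(\theta,\xi)-h(\theta)$ and $W_\theta=l'(X_\theta)$. Fix $K\ge1$, $\mu\in(0,1]$ and $T\in[K,\infty]$.

**Assumption I.** The set $\Theta\subset\mathbb R^d$ is compact and convex, has non-empty interior, and lies in the unit ball. The cost $f(\cdot,\xi)$ is continuously differentiable. The risk $h$ is finite and attains its minimum $h_*$ on $\Theta$ at $\theta_*$. For all $\theta\in\Theta$,
$$\mathbb E\,l(X_\theta)^2\le K^2,\qquad \mathbb E\|\nabla f(\theta,\xi)\|^2\le K^2.$$

**Assumption II.** The gradient $\nabla h$ is $K$-Lipschitz on $\Theta$, and $\nabla h(\theta_*)=0$. For all $\theta\in\Theta$, $\mathbb E\|W_\theta\nabla f-\mathbb E[W_\theta\nabla f]\|^2\le T^2$.

By (1) and dominated convergence, $\mathbb E\,l(X_\theta)=0$. For a regular loss, $\operatorname{Var}f\le K^2/b^2$. For the losses of Lemma 2, Assumptions I and II are thus the hypotheses of the convergence theorems in [1, Section 4.3], up to scaling. Taking $T=\infty$ deletes Assumption 6 of [1].

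We use the online model of [1]. In each call, a possibly randomized algorithm chooses $\theta\in\Theta$ and receives $(f(\theta,\xi),\nabla f(\theta,\xi))$ for a fresh sample $\xi$. It knows $l$, $\Theta$ and the constants. The *sample complexity* of a class is the least $n$ such that, for every $d$ and $\Theta$, some algorithm making $n$ calls has expected error at most $\epsilon$ on all instances of the class.

Under Assumptions I and II we consider three sample complexities.

- $N_{\rm sc}(\epsilon)$ refers to $\mu$-strongly convex $h$, with error $h(\hat\theta)-h_*$.
- $N_{\rm cx}(\epsilon)$ refers to convex $h$, with the same error.
- $N_{\rm nc}(\epsilon)$ refers to general $h$, with error $\|\mathcal G(\hat\theta)\|^2$, where $\mathcal G(\theta)=K\big(\theta-\Pi_\Theta(\theta-\nabla h(\theta)/K)\big)$.

The work [1] uses $\|\nabla h\|^2$ in the last case. We use the gradient mapping $\mathcal G$ because a constrained local minimum can have a non-zero gradient. The two criteria agree on our non-convex hard instances.

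The rates in Sections 3 and 4 are expressed through
$$\delta_m=\min\{Tm^{-1/2},\,m^{-1/(2a)}\},\qquad M(\delta)=\min\{T^2\delta^{-2},\,\delta^{-2a}\}.$$
For $\delta<1$, we have $\delta_m\le\delta$ exactly when $m\ge M(\delta)$, with the convention $\delta^{-\infty}=\infty$. For $m\ge1$ we have $\delta_m\ge m^{-1/2}$.

## 3 Estimation of the UBSR Gradient

For $s\ge1$, define the capped loss
$$l_s(u)=\int_0^u\min\{l'(v),\Lambda_s\}\,dv,\qquad \Lambda_s=B(1+s)^\beta.$$
Then $l_s'(u)=l'(u)$ whenever $|l(u)|\le s$.

In this section $l$ is regular of order at most $a<\infty$, and Assumptions I and II hold. Differentiating $\mathbb E\,l(X_\theta)=0$ gives the gradient formula of [1]:
$$\overline W_\theta\,\nabla h(\theta)=\mathbb E[W_\theta\nabla f],\qquad \overline W_\theta=\mathbb EW_\theta\ge b.\tag{2}$$
The differentiation is justified by uniform integrability. Indeed, for bounded $t$, both $l'(f-t)$ and $l'(f-t)\nabla f$ are bounded in $L_{2/(1+\beta)}$, by (1) and Hölder's inequality. Since $\|W_\theta\|_{L_2}\le B(1+K)$, formula (2) gives $\|\nabla h\|\le G:=B(1+K)K/b$.

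**Lemma 3.** *Let $s=\sqrt m$, $\theta\in\Theta$ and $|\tau|\le1+2G$. Put $U=l_s'(X_\theta-\tau)$. There is a constant $C_1$ such that*
$$\|\mathbb E[U\nabla f]-\overline W_\theta\nabla h(\theta)\|\le C_1|\tau|+C\delta_m,\qquad \mathbb E\|U\nabla f\|^2\le Cm\delta_m^2,$$
$$|\mathbb EU-\overline W_\theta|\le C(|\tau|+m^{-1/2}),\qquad \mathbb EU^2\le C.$$

**Proof.** We drop the subscript $\theta$. The function $\log l_s'$ is Lipschitz, uniformly in $s$. Hence, with $A=\{|l(X)|>s\}$,
$$|U-W|\le C|\tau|W+W1_A,\qquad U\le\min\{CW,\Lambda_s\}.$$
Assumption I gives
$$P(A)\le K^2/m,\qquad \mathbb E[W^21_A]\le4B^2s^{2\beta-2}\,\mathbb E\,l(X)^2\le Cm^{-1/a}.$$
Also $\mathbb E\|W\nabla f\|\le C$, and so $\mathbb E\|W\nabla f\|^2\le CT^2$. Applying the Cauchy–Schwarz inequality in two ways,
$$\mathbb E[W\|\nabla f\|1_A]\le\min\{CT\sqrt{P(A)},\ K\|W1_A\|_{L_2}\}\le C\delta_m.$$
This proves the first bound. The second follows from $\min\{T^2,\Lambda_s^2\}\le Cm\delta_m^2$. The last two follow from $\|W\|_{L_2}\le C$ and the bound on $P(A)$. $\square$

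Let $\hat t_m(\theta)$ be the root of $t\mapsto\sum_{j\le m}l(f(\theta,\xi_j)-t)$. Since $b|\hat t_m-h|\le|m^{-1}\sum_jl(f(\theta,\xi_j)-h)|$, we have, as in [1],
$$\mathbb E(\hat t_m(\theta)-h(\theta))^2\le K^2/(b^2m).\tag{3}$$
Using $m$ further samples $(f_j,\nabla f_j)$ at $\theta$, form
$$\hat A=\frac1m\sum_jl'_{\sqrt m}(f_j-\hat t_m)\nabla f_j,\qquad \hat W=\frac1m\sum_jl'_{\sqrt m}(f_j-\hat t_m).$$
Let $\hat J_m(\theta)$ be the projection of $\hat A/\hat W$ onto the centered ball of radius $G$.

**Theorem 4.** *If $l$ is regular of order at most $a<\infty$ and Assumptions I and II hold, then $\mathbb E\|\hat J_m(\theta)-\nabla h(\theta)\|^2\le C\delta_m^2$ for every $\theta\in\Theta$.*

**Proof.** Let $\tau=\hat t_m-h(\theta)$. By (3), the event $|\tau|>1$ has probability at most $C/m$, and the error on it is at most $2G$. On the complement, condition on $\tau$ and write
$$\frac{\hat A}{\hat W}-\nabla h=\frac{(\hat A-\overline W\nabla h)-(\hat W-\overline W)\nabla h}{\hat W},\qquad \hat W\ge b.$$
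By Lemma 3, the conditional mean square of the right side is at most $C(\tau^2+\delta_m^2)$. The projection does not increase the error, and (3) completes the proof. $\square$

## 4 UBSR Optimization

We first give two tools for building hard instances, and then treat the three types of objective.

### 4.1 Hiding a descent direction in a rare event

The instances in this section have two outcomes: a *crash*, of probability $1/m$, and an *ordinary* outcome. Here $m\ge m_0$ is real and $m_0$ is large. Let $s$ be the largest number in $[1,\sqrt m]$ with $s^\beta\le T/K$, and set
$$\gamma=\frac{s^\beta}{\sqrt m}=\frac{\min\{T/K,\,m^{\beta/2}\}}{\sqrt m}.\tag{4}$$
Then $\max\{\delta_m/K,m^{-1/2}\}\le\gamma\le1$. The next lemma shows that a crash can carry a component of $\nabla h$ of size $\gamma$.

**Lemma 5.** *Let $l$ have order $a\in[1,\infty]$, and let $K\ge K_0$. Let $h,\phi$ be continuously differentiable functions satisfying, on $\Theta$,*
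$$\|\nabla h\|\le2,\qquad|\phi-h|\le1/m,\qquad\|\nabla\phi-\nabla h\|\le2\gamma.$$
*Then there is a cost whose UBSR is exactly $h$ and which satisfies the three moment bounds in Assumptions I and II. It equals $\phi-2s/m$ on the ordinary outcome, and a fixed $C^1$ function of $(h(\theta),\phi(\theta))$ on a crash.*

**Proof.** Let $X_0=\phi-2s/m-h$, which lies in $[-3s/m,-s/m]$. Since $s/m\le m^{-1/2}$ and $l'(0)>0$, we have $c_l\le l'\le C_l$ between $X_0$ and $0$. Define $X_1>0$ by
$$l(X_1)=-(m-1)\,l(X_0).$$
Let $f=h+X_0$ on the ordinary outcome and $f=h+X_1$ on a crash. Then $\mathbb E\,l(f-h)=0$. As $l$ is strictly increasing near $X_0$, the UBSR of this cost is $h$.

We have $c_ls\le l(X_1)\le C_ls$, and hence $c_ls^\beta\le l'(X_1)\le C_ls^\beta$. Differentiating the definition of $X_1$ gives
$$\|\nabla X_1\|\le C_l\,m\gamma s^{-\beta}=C_l\sqrt m.$$
Therefore $\mathbb E\,l(X_\theta)^2\le C_l$, $\mathbb E\|\nabla f\|^2\le C_l$ and $\mathbb E\|W_\theta\nabla f\|^2\le C_ls^{2\beta}\le C_lT^2/K^2$. These bounds suffice when $K\ge K_0$. $\square$

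**Lemma 6.** *Consider two-outcome instances on a common $\Theta$, indexed by distinct coordinates $i_1,\dots,i_J\in\{1,\dots,d\}$, and let $w>0$. Suppose that for every $j\le J$ and every $\theta$ with $|\theta_{i_k}|<w$ for all $k\ge j$:*

- *the ordinary answer at $\theta$ is a function of $(\theta,i_1,\dots,i_{j-1})$;*
- *the crash answer at $\theta$ is a function of $(\theta,i_1,\dots,i_j)$.*

*Let $n\le Jm/4$ and $d\ge J+4(n+1)J/w^2$. Then every algorithm making $n$ calls has an instance on which its output satisfies $|\hat\theta_{i_J}|<w$ with probability at least $1/2$.*

**Proof.** Draw the indices uniformly. By Markov's inequality, there are fewer than $J$ crashes with probability at least $3/4$. Condition on such a crash pattern and on the random seed of the algorithm. Count the output as the $(n+1)$-st query.

Let $n_k$ be the number of crashes before query $k$. Call this query *lucky* if its coordinate $i_j$ has absolute value at least $w$ for some $j>n_k$. By induction, if no earlier query was lucky, query $k$ coincides with a fixed function of $(i_1,\dots,i_{n_k})$.

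A point of the unit ball has at most $w^{-2}$ coordinates of absolute value at least $w$. Given $(i_1,\dots,i_{n_k})$, each remaining index is uniform on at least $d-J$ values. So query $k$ is the first lucky one with probability at most $J/(w^2(d-J))$. Summing over $k$, no query is lucky with conditional probability at least $3/4$. Thus $|\hat\theta_{i_J}|<w$ with probability at least $9/16$ on average over the indices. $\square$

In Sections 4.2–4.4 we take $w=1/(4mJ^2)$, so that $w\le\gamma/4$. We fix a $C^1$ function $\omega$ with $\omega(u)=u$ for $|u|\le w$, $|\omega|\le2w$ and $|\omega'|\le1$.

### 4.2 The strongly convex case

**Theorem 7.** *(i) If $l$ is regular of order at most $a<\infty$, then $N_{\rm sc}(\epsilon)\le C\min\{T^2/\epsilon,\epsilon^{-a}\}$.*

*(ii) If $l$ has order $a\in[1,\infty]$ and $K\ge K_0$, then $N_{\rm sc}(\epsilon)\ge c\min\{T^2/\epsilon,\epsilon^{-a}\}$. In particular, $N_{\rm sc}(\epsilon)=\infty$ for entropic risk when $T=\infty$.*

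**Proof.** (i) Put $\alpha=\mu/K^2$ and $q=1-\mu^2/(2K^2)$. The map $\theta\mapsto\theta-\alpha\nabla h(\theta)$ fixes $\theta_*$ and has Lipschitz constant at most $\sqrt{1-2\alpha\mu+\alpha^2K^2}\le q$. Run
$$\theta_k=\Pi_\Theta\big(\theta_{k-1}-\alpha\hat J_{m_k}(\theta_{k-1})\big),\qquad m_k=\lceil q^{-k}\rceil.$$
By Theorem 4, $E_k=(\mathbb E\|\theta_k-\theta_*\|^2)^{1/2}$ satisfies $E_k\le qE_{k-1}+C\delta_{m_k}$. Since $h(\theta)-h_*\le\frac K2\|\theta-\theta_*\|^2$, Lemma 16 shows that $CM(\sqrt\epsilon)$ samples suffice.

(ii) Given $n$, take $m=\max\{4n,m_0\}$ and $J=1$. Let $\Theta$ be the unit ball in the dimension required by Lemma 6. For $\nu\in[\gamma,1]$ and a hidden coordinate $i$, define
$$h(\theta)=\frac\nu2\|\theta\|^2-\gamma\theta_i,\qquad\phi(\theta)=h(\theta)+\gamma\,\omega(\theta_i).$$
Lemma 5 applies. The minimizer $(\gamma/\nu)e_i$ lies in $\Theta$ and is stationary. Where $|\theta_i|<w$, we have $\phi=\frac\nu2\|\theta\|^2$, which does not involve $i$. Lemma 6 therefore gives an $i$ for which $|\hat\theta_i|<w\le\gamma/(2\nu)$ with probability at least $1/2$. For this $i$,
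$$\mathbb E\,h(\hat\theta)-h_*\ge\frac{\gamma^2}{16\nu}.\tag{5}$$
Take $\nu=1$. An error of at most $\epsilon$ then forces $\delta_m\le4K\sqrt\epsilon$, that is, $m\ge M(4K\sqrt\epsilon)$. For small $\epsilon$ this exceeds $m_0$, so $m=4n$ and the claim follows. $\square$

### 4.3 The convex case

Estimating $h(\theta)$ afresh at every step is too expensive here. We instead freeze one estimate for a whole epoch and confine the iterates to a ball of constant radius. The resulting bias is then only a fraction of the progress available in that ball. Let $r=\min\{1,b/(6C_1)\}$, with $C_1$ from Lemma 3.

> **Algorithm 1** (one epoch, with center $z\in\Theta$ and length $m$)
>
> 1. Compute $\hat t=\hat t_m(z)$. Set $\Theta_z=\{\theta\in\Theta:\|\theta-z\|\le r\}$ and $\theta_1=z$.
> 2. For $k=1,\dots,m$, sample $(f_k,\nabla f_k)$ at $\theta_k$ and set
> $$\theta_{k+1}=\Pi_{\Theta_z}\Big(\theta_k-\frac1{m\delta_m}\,l'_{\sqrt m}(f_k-\hat t)\,\nabla f_k\Big).$$
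> 3. Return $\bar\theta=m^{-1}\sum_{k\le m}\theta_k$.

**Theorem 8.** *(i) If $l$ is regular of order at most $a<\infty$, then $N_{\rm cx}(\epsilon)\le C\min\{T^2/\epsilon^2,\epsilon^{-2a}\}$.*

*(ii) If $l$ has order $a\in[1,\infty]$ and $K\ge K_0$, then $N_{\rm cx}(\epsilon)\ge c\min\{T^2/\epsilon^2,\epsilon^{-2a}\}$.*

**Proof.** (i) Let $u$ minimize $h$ on $\Theta_z$. Put $\Delta=h(z)-h(u)$ and $\kappa=|\hat t-h(z)|$. Condition on $\hat t$, and suppose first that $\kappa\le1$. For $\theta\in\Theta_z$, we have $|\hat t-h(\theta)|\le1+G$ and
$$|\hat t-h(\theta)|\le\kappa+\Delta+h(\theta)-h(u).$$

Let $V(\theta)=\mathbb E[l'_{\sqrt m}(f-\hat t)\nabla f]$ be the mean search direction. Convexity and $h(\theta)\ge h(u)$ give $\langle\overline W_\theta\nabla h(\theta),\theta-u\rangle\ge b(h(\theta)-h(u))$. Since $C_1\|\theta-u\|\le2rC_1\le b/3$, Lemma 3 yields
$$\langle V(\theta),\theta-u\rangle\ge\frac{2b}3\big(h(\theta)-h(u)\big)-\frac b3(\Delta+\kappa)-C\delta_m.$$
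On the other hand, Lemma 15 and the second-moment bound in Lemma 3 give
$$\mathbb E\Big[\frac1m\sum_k\langle V(\theta_k),\theta_k-u\rangle\,\Big|\,\hat t\Big]\le C\delta_m.$$
By Jensen's inequality, $\mathbb E[h(\bar\theta)-h(u)\mid\hat t]\le(\Delta+\kappa)/2+C\delta_m$.

The event $\kappa>1$ has probability at most $C/m$, and $h$ varies by at most $2G$ on $\Theta$. Using (3), we obtain $\mathbb E\,h(\bar\theta)\le h(z)-\Delta/2+C\delta_m$. The point $z+\frac r2(\theta_*-z)$ lies in $\Theta_z$, so $\Delta\ge\frac r2(h(z)-h_*)$. Thus, with $q=1-r/4$,
$$\mathbb E\,h(\bar\theta)-h_*\le q\,(h(z)-h_*)+C\delta_m.$$
Run epochs of lengths $\lceil q^{-k}\rceil$, each centered at the previous output. By Lemma 16, $CM(\epsilon)$ samples suffice.

(ii) Take $\nu=\gamma$ in (5). An error of at most $\epsilon$ forces $\delta_m\le16K\epsilon$, and we conclude as before. $\square$

### 4.4 The non-convex case

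**Theorem 9.** *Let $a<\infty$.*

*(i) If $l$ is regular of order at most $a$, then $N_{\rm nc}(\epsilon)\le C\min\{T^2/\epsilon^2,\epsilon^{-1-a}\}$.*

*(ii) If $l$ has order $a$ and $K\ge K_0$, then $N_{\rm nc}(\epsilon)\ge c\min\{T^2/\epsilon^2,\epsilon^{-1-a}\}$.*

**Proof.** (i) Let $\theta^+=\Pi_\Theta(\theta-\hat J_m(\theta)/K)$, $\hat{\mathcal G}=K(\theta-\theta^+)$ and $\zeta=\hat J_m(\theta)-\nabla h(\theta)$. The properties of the projection give $\langle\hat J_m,\hat{\mathcal G}\rangle\ge\|\hat{\mathcal G}\|^2$ and $\|\hat{\mathcal G}-\mathcal G(\theta)\|\le\|\zeta\|$. By smoothness,
$$h(\theta^+)\le h(\theta)-\frac{\|\hat{\mathcal G}\|^2}{2K}+\frac{\|\zeta\|\|\hat{\mathcal G}\|}K\le h(\theta)-\frac{\|\hat{\mathcal G}\|^2}{4K}+\frac{\|\zeta\|^2}K.$$
Sum over $N$ steps and return one of the $N$ query points uniformly at random. By Theorem 4, $\mathbb E\|\mathcal G(\hat\theta)\|^2\le C(1/N+\delta_m^2)$. Take $N=\lceil C/\epsilon\rceil$ and $m=\lceil CM(\sqrt\epsilon)\rceil$.

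(ii) Choose $m$ so that $\gamma^2=16\epsilon$ in (4). Then $m\ge cM(\sqrt\epsilon)$. Fix smooth non-decreasing functions $\Psi,\Phi$ as follows. The function $\Psi$ is $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. The function $\Phi$ is non-negative, equals $2+u$ on $[-1,1]$, and is constant on each side of $[-2,2]$.

*The objective.* Let $\Theta$ be the unit ball. For hidden coordinates $i_1,\dots,i_J$, put $x_0=1$ and $x_j=\theta_{i_j}/\gamma$, and define
$$H(x)=\sum_{j=1}^J\Psi(x_{j-1})\Phi(x_j),\qquad h(\theta)=\tfrac12\|\theta\|^2-\gamma^2H(x).$$
The Hessian of $H$ is tridiagonal with bounded entries, so $h$ is $K_0$-smooth. The partial derivatives of $H$ are bounded. We may therefore take $J=\lfloor c\gamma^{-2}\rfloor$ such that $\gamma\|\nabla H\|\le1$ everywhere.

Then $\theta-\nabla h(\theta)/K$ is a convex combination of two points of the unit ball. Hence $\mathcal G=\nabla h$ on $\Theta$, and in particular $\nabla h(\theta_*)=0$.

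Suppose $x_J<1/2$, and let $j$ be the first index with $x_j<1/2$. Then $\Psi(x_{j-1})=1$, so
$$\frac{\partial h}{\partial\theta_{i_j}}\le\gamma\big(x_j-\Phi'(x_j)\big)\le-\frac\gamma2.\tag{6}$$

*The ordinary outcome.* Define
$$\pi_j(x)=\Psi(x_{j-1})\prod_{k=j}^J(1-\Psi(x_k)),\qquad\phi(\theta)=h(\theta)+\gamma\sum_{j=1}^J\pi_j(x)\,\omega(\theta_{i_j}).$$
The sum $\sum_j\pi_j$ telescopes and is at most $1$. Hence $|\phi-h|\le2w\le1/m$ and $\|\nabla\phi-\nabla h\|\le\gamma+C_lwJ^2\le2\gamma$. So Lemma 5 applies.

Near a point with $|\theta_{i_k}|<w$ for all $k\ge j$, we have $\Psi(x_k)=0$ for all $k\ge j$. There $h$ involves only the indices $i_1,\dots,i_j$, and $i_j$ enters only through the term $-\gamma\Psi(x_{j-1})\theta_{i_j}$. This term is cancelled in $\phi$, which involves only $i_1,\dots,i_{j-1}$. The hypotheses of Lemma 6 therefore hold.

If $n\le Jm/4$, that lemma and (6) give $\mathbb E\|\nabla h(\hat\theta)\|^2\ge\gamma^2/8>\epsilon$. Finally, $Jm\ge cM(\sqrt\epsilon)/\epsilon$. $\square$

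### 4.5 Lower bounds with smooth sample paths

Assumption 4 of [1] asks that every sample path have a Lipschitz gradient, with a common constant. The paths constructed above are not smooth uniformly in $m$. We now show that the first two lower bounds survive this assumption. The idea is to make the crash costly only near a face of $\Theta$. Away from that face it becomes a gain, and a convex loss grows at most linearly on gains.

**Theorem 10.** *Let $l$ be convex of order $a\le2$, with $l'\ge b>0$ and $l'$ Lipschitz, and let $K\ge K_0$. The lower bounds of Theorems 7 and 8 remain valid when every $\nabla f(\cdot,\xi)$ is required to be $K$-Lipschitz. The first holds on $\Theta=[0,1]$ with convex quadratic costs. The second holds on a simplex $\Theta=\{\theta\ge0:\sum_j\theta_j\le1\}$.*

**Proof.** Take $m=\max\{4n,m_0\}$, with $s,\gamma$ as in (4), and put $v=l^{-1}(s)$.

*A one-dimensional building block.* For $x\in[0,1]$, let $\rho(x)$ be the UBSR of the cost $1_{\rm crash}(v-\sqrt m\,x)$. Thus
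$$(1-\tfrac1m)\,l(-\rho)+\tfrac1m\,l(X_1)=0,\qquad X_1=v-\sqrt m\,x-\rho.$$
The function $\rho$ is convex because $l$ is.

Convexity also gives $|l(u)|\le l'(0)|u|$ for $u\le0$, so $|l(v-\sqrt m\,x)|\le C_l\sqrt m$. Since $l'\ge b$, it follows that $|\rho|\le C_l/\sqrt m\le1$. Hence $X_1\in[-\sqrt m-1,v+1]$, and
$$|l(X_1)|\le C_l\sqrt m,\qquad l'(X_1)\le C_ls^\beta.\tag{7}$$

Implicit differentiation gives
$$\rho'(x)=-\frac{m^{-1/2}\,l'(X_1)}{(1-\frac1m)\,l'(-\rho)+\frac1m\,l'(X_1)}.$$
The denominator lies in $[b,C_l]$, so $|\rho'|\le C_l\gamma$ and $X_1$ is $C_l\sqrt m$-Lipschitz in $x$. Since $l'$ is Lipschitz, the numerator and the denominator are $C_l$-Lipschitz, and so is $\rho'$.

For $x\le m^{-1/2}$ we have $X_1\ge v-2$. Regularity then gives $l'(X_1)\ge c_l\,l'(v)\ge c_ls^\beta$, so
$$\rho'(x)\le-c_l\gamma\qquad\text{for }0\le x\le m^{-1/2}.\tag{8}$$

Let $\phi$ be a deterministic function whose derivative is bounded by $C_l$ and is $C_l$-Lipschitz. The cost
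$$f=\phi(x)+1_{\rm crash}(v-\sqrt m\,x)\tag{9}$$
has $C_l$-smooth paths and UBSR $\phi+\rho$. By (7), it satisfies the three moment bounds, as in Lemma 5.

*The strongly convex case.* Let $\phi(x)=\nu x^2/2$ with $\nu=\max\{1,\sup|\rho'|\}$. Compare (9) with the deterministic cost $f=\phi$, whose minimizer is $0$. The derivative of $\phi+\rho$ is at most $-c_l\gamma$ at $0$, is non-negative at $1$, and is $C_l$-Lipschitz. It therefore vanishes at some $x_1\in[c_l\gamma,1]$.

At any point, the excess risks of the two instances add up to at least $x_1^2/4$. With probability at least $3/4$ no crash occurs, and then the two instances give identical answers. One of them thus has expected error at least $c\gamma^2$.

*The convex case.* Put $w=m^{-1/2}$. Define a $C^1$ function $\psi$ by $\psi=\rho$ on $[0,w]$ and
$$\psi'(x)=\rho'(w)\,\frac{1-x}{1-w}\qquad\text{for }x\ge w.$$
It is convex, non-increasing and $C_l$-smooth on $[0,1]$, with $\psi'(1)=0$.

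On the simplex, use (9) with $\phi=\psi-\rho$ and $x=\theta_i$, for a hidden coordinate $i$. Then $h(\theta)=\psi(\theta_i)$, and $e_i$ is a stationary minimizer. Where $\theta_i<w$, the ordinary answer is $(0,0)$, and by (8) the excess risk is at least
$$\psi(w)-\psi(1)=\tfrac12|\rho'(w)|(1-w)\ge c\gamma.$$
Lemma 6 with $J=1$ gives an expected error of at least $c\gamma$.

In both cases $\gamma\ge\delta_m/K$, and we conclude as in Theorem 7. $\square$

Lemma 2 and Theorems 7–10, with $a=2$ and $T=\infty$, give the following.

**Corollary 11.** *Impose Assumptions 1–5 and 7 of [1], but not Assumption 6. Let $\Theta$ be as in Assumption I, and let $h$ be smooth with a stationary minimizer. Then, in any dimension, $O(\epsilon^{-2})$ samples suffice for strongly convex $h$ and $O(\epsilon^{-4})$ for convex $h$. For general $h$, $O(\epsilon^{-3})$ samples suffice for $\mathbb E\|\mathcal G(\hat\theta)\|^2\le\epsilon$. For the s-Quadratic loss and sufficiently large fixed moment and smoothness constants, the first two bounds are optimal.*

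## 5 UBSR Optimization with Concave Payoffs

The convex hard instances above use payoffs that are not concave. We now show that concavity lowers the complexity when $a>1$. In this section $l$ is convex but need not be regular, so polynomial and entropic risks are included. Assumption II is replaced by the following.

**Assumption III.** The cost $f(\cdot,\xi)$ is convex, and $|h|\le K$ on $\Theta$.

Let $\widetilde N_{\rm cx}(\epsilon)$ be the sample complexity under Assumptions I and III. Let $\widetilde N_{\rm sc}(\epsilon)$ be the sample complexity when $h$ is also $\mu$-strongly convex.

### 5.1 A primal-dual algorithm

With convexity, only the effect of capping on *values* matters, and this is smaller than its effect on gradients. Put $g_s(t,\theta)=\mathbb E\,l_s(f(\theta,\xi)-t)$. This function is jointly convex.

**Lemma 12.** *Let $l$ be convex of order at most $a\le\infty$, and let Assumption I hold. There is a constant $Y$ such that, for all $s\ge1$, $t\in\mathbb R$ and $\theta\in\Theta$,*
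$$g_s(h(\theta),\theta)\le0,\qquad h(\theta)\le t+Y\big(g_s(t,\theta)^++K^2/s\big).$$

**Proof.** Convexity gives $0\le l-l_s\le l\cdot1_{\{l>s\}}$. Hence $-K^2/s\le g_s(h(\theta),\theta)\le0$.

Since $0$ is interior to the range of $l$, there is $u_1<0$ with $l(u_1)<0<l'(u_1)$. By Cantelli's inequality,
$$P(X_\theta>u_1)\ge\frac{l(u_1)^2}{K^2+l(u_1)^2}.$$
On this event $l_s'(X_\theta)\ge l'(u_1)$. So $\mathbb E\,l_s'(X_\theta)\ge1/Y$ for a constant $Y$.

For $t<h(\theta)$, convexity of $l_s$ gives $g_s(t,\theta)\ge-K^2/s+(h(\theta)-t)/Y$, which proves the second claim. For $t\ge h(\theta)$ the claim is immediate. $\square$

> **Algorithm 2** (inputs $\theta_1,m,s,D$)
>
> Set $t_1=y_1=0$. For $k=1,\dots,m$, sample $(f_k,\nabla f_k)$ at $\theta_k$. Put $\hat g_k=l_s(f_k-t_k)$ and $U_k=l_s'(f_k-t_k)$, and update
> $$\theta_{k+1}=\Pi_\Theta\Big(\theta_k-\frac{D\,y_kU_k\nabla f_k}{\Lambda_s\sqrt m}\Big),$$
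> $$t_{k+1}=\Pi_{[-K,K]}\Big(t_k-\frac{1-y_kU_k}{\sqrt m}\Big),\qquad y_{k+1}=\Pi_{[0,Y]}\Big(y_k+\frac{\hat g_k}{\sqrt m}\Big).$$
> Return $\bar\theta=m^{-1}\sum_{k\le m}\theta_k$.

**Theorem 13.** *Let $l$ be convex of order at most $a\in[1,\infty]$. Then $\widetilde N_{\rm cx}(\epsilon)\le C\epsilon^{-(4-2/a)}$. If $a\ge2$, then also $\widetilde N_{\rm sc}(\epsilon)\le C\epsilon^{-(3-2/a)}$.*

**Proof.** We first show that if $\mathbb E\|\theta_1-\theta_*\|^2\le D^2$, then
$$\mathbb E\,h(\bar\theta)-h_*\le C\Big(\frac{Ds^\beta+1}{\sqrt m}+\frac1s\Big).\tag{10}$$
Since $|t_k-h(\theta_k)|\le2K$, inequality (1) bounds the second moments of $\hat g_k$ and $U_k$ by $C$. Also $\mathbb E\|U_k\nabla f_k\|^2\le\Lambda_s^2K^2$.

Let $\hat g_k^*=l_s(f(\theta_*,\xi_k)-h_*)$. By convexity,
$$t_k-h_*+y_k(\hat g_k-\hat g_k^*)\le\langle y_kU_k\nabla f_k,\theta_k-\theta_*\rangle+(1-y_kU_k)(t_k-h_*).$$
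Lemma 12 gives $\mathbb E[y_k\hat g_k^*]\le0$. Apply Lemma 15 to the $\theta$ and $t$ updates. With $\bar t=m^{-1}\sum_kt_k$, we get
$$\mathbb E\Big[\bar t+\frac1m\sum_ky_k\hat g_k\Big]\le h_*+C\,\frac{D\Lambda_s+1}{\sqrt m}.$$
Next apply Lemma 15 to the $y$ update, with comparator $Y1_{\{\sum_k\hat g_k>0\}}$. This gives
$$Y\,\mathbb E\Big(\frac1m\sum_k\hat g_k\Big)^+\le\mathbb E\,\frac1m\sum_ky_k\hat g_k+\frac C{\sqrt m}.$$

The variables $\hat g_k-g_s(t_k,\theta_k)$ are martingale differences, so their average has $L_2$ norm at most $C/\sqrt m$. Combining these facts with the joint convexity of $g_s$,
$$\mathbb E\big[\bar t+Yg_s(\bar t,\bar\theta)^+\big]\le h_*+C\,\frac{D\Lambda_s+1}{\sqrt m}.$$
Lemma 12 now yields (10).

In the convex case take $D=2$, $s=C/\epsilon$ and $m=\lceil C\epsilon^{-2-2\beta}\rceil$. Note that $2+2\beta=4-2/a$.

In the strongly convex case, an expected excess risk of at most $\Delta\le2K$ allows $D^2=2\Delta/\mu$. By (10), a run with $s=C/\Delta$ and $m=\lceil C(\Delta^{-1-2\beta}+\Delta^{-2})\rceil$ halves this bound. For $a\ge2$ we have $1+2\beta=3-2/a\ge2$. Summing over the halvings proves the claim. $\square$

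### 5.2 Matching lower bounds

In the next construction the algorithm may observe many crashes. Each one reveals the correct hedge only through high-dimensional noise.

**Theorem 14.** *Let $l$ be convex of order $a\in[1,\infty]$, and let $K\ge K_0$.*

*(i) $\widetilde N_{\rm cx}(\epsilon)\ge c\,\epsilon^{-(4-2/a)}$, already for affine payoffs on the unit ball.*

*(ii) If $a\ge2$, then $\widetilde N_{\rm sc}(\epsilon)\ge c\,\epsilon^{-(3-2/a)}$. The hard instances are quadratic payoffs on a ball of radius of order $\sqrt\epsilon$.*

*Both bounds hold even if each call reveals the entire function $f(\cdot,\xi)$.*

**Proof.** *Rescaling the loss.* Let $s$ be large, and put $u_s=l^{-1}(s)$ and $\eta=s^{1-\beta}\ge1$. Define $\ell(z)=l(u_s+\eta z)/s$. Then $\ell(0)=1$ and $\ell'\le B(1+|\ell|)$, so
$$|\ell(z)|+\ell'(z)\le C_le^{B|z|}.\tag{11}$$
Let $z_0=1/(4B)$. On $[-z_0,0]$ we have $\ell'\le\ell'(0)\le2B$, and hence $\ell\ge1/2$. The lower bound in Definition 1 then gives $\ell'\ge1/(2B)$ on this interval. Consequently,
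$$\ell(-z_0/2)-\ell(-1)\ge z_0^2.\tag{12}$$

*The instance.* Let $\Theta$ be the centered ball of radius $D\le1$, and write $\vartheta=\theta/D$. For a small constant $\sigma\in(0,1)$, set
$$k=\max\{1,D^2s^{2\beta}\},\qquad d=\lceil k/\sigma^2\rceil.$$
The hidden parameter is $v\in\{\pm d^{-1/2}\}^d$. With probability $1-s^{-2}$ the cost is $0$. With probability $s^{-2}$ there is a crash, and
$$f=u_s+\eta\langle Z,\vartheta\rangle,\qquad Z\sim\mathcal N(v,\sigma^2I_d).$$
The risk $h(\theta)$ is the root in $t$ of
$$(1-s^{-2})\,s\,l(-t)+\mathbb E\,\ell(\langle Z,\vartheta\rangle-t/\eta)=0.$$

By (11), the second term is bounded by $C_l$ for $|t|\le1$. At $t=y/s$, the first term is $-l'(0)y+o(1)$ as $s\to\infty$, uniformly for bounded $y$. Hence $|h|\le C_l/s$ for large $s$. Using (11) once more, we obtain, uniformly in $\theta$, $v$ and $d$,
$$\big|l'(0)\,s\,h(\theta)-\ell(\langle v,\vartheta\rangle)\big|\le C_l\sigma+o(1).$$
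Take $\sigma$ small and $s$ large, and compare with $\vartheta=-v$ using (12). For a constant $c_2>0$ depending only on $l$,
$$\langle v,\vartheta\rangle\ge-z_0/2\quad\Longrightarrow\quad h(\theta)-h_*\ge c_2/s.\tag{13}$$

By (11), $\mathbb E\,l(X_\theta)^2\le C_l$. Moreover,
$$\mathbb E\|\nabla f\|^2=\frac{1+\sigma^2d}{D^2s^{2\beta}}\le\frac{3k}{D^2s^{2\beta}}.\tag{14}$$

*The information in the data.* Draw $v$ uniformly. Suppose that $N$ of the $n$ samples are crashes, and reveal their vectors $Z^1,\dots,Z^N$. Under the posterior, the coordinates of $v$ are independent with variance at most $1/d$. Their means are $d^{-1/2}\tanh R_j$, where
$$R_j=\frac1{\sigma^2\sqrt d}\sum_{i\le N}Z^i_j.$$
Given $N$ and $v$, we have $R_j\sim\mathcal N(\pm\kappa,\kappa)$ with $\kappa=N/(\sigma^2d)$. So the conditional mean of $\tanh^2R_j$ is at most $\min\{1,\kappa+\kappa^2\}\le2\kappa$. Since $\mathbb EN=n/s^2$, every output with $\|\hat\vartheta\|\le1$ satisfies
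$$\mathbb E\langle v,\hat\vartheta\rangle^2\le\frac{2n}{ks^2}+\frac1d\le\frac{2n}{ks^2}+\sigma^2.$$
Suppose $n\le cks^2$, with $c$ and $\sigma$ small. By Markov's inequality, the premise of (13) holds with probability at least $1/2$. For some $v$, the expected excess risk is then at least $c_2/(2s)$.

*Conclusion.* For (i), take $D=1$, so that (14) is at most $3$. Choosing $s=c_2/(4\epsilon)$ shows that more than $cks^2\ge c\,\epsilon^{-2-2\beta}$ samples are needed.

For (ii), take $D^2=c_2/s$ and add $\frac12\|\theta\|^2$ to the cost. This makes $h$ $1$-strongly convex and changes excess risks by at most $c_2/(2s)$. So (13) holds with $c_2/2$ in place of $c_2$. Since $\beta\ge1/2$, we have $D^2s^{2\beta}\ge c_2$, and (14) is at most $C_l$. Choosing $s=c_2/(8\epsilon)$ shows that more than $cks^2\ge c\,\epsilon^{-1-2\beta}$ samples are needed. $\square$

**Remark.** Theorem 14 also applies to the offline setting of [1], since whole sample functions are revealed. The instance in part (i) is a fixed position combined with a long-short hedge. It requires order $\epsilon^{-3}$ scenarios under quadratic risk and order $\epsilon^{-4}$ under entropic risk.

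## 6 Conclusions

We determined the dimension-free sample complexity of UBSR optimization under second-moment assumptions, for regular losses with smooth objectives and for convex losses with concave payoffs. For fixed $T$, the strongly convex and convex bounds of [1] improve to $\epsilon^{-1}$ and $\epsilon^{-2}$. Among guarantees that do not depend on $T$, the exponents $2$ and $4$ of [1] are the best possible over its class of losses.

Two cases with uniformly smooth sample paths are not settled here. Our non-convex lower bound does not have such paths. For losses growing faster than quadratically, we do not know the optimal rate when the payoff is smooth but not concave.

## Appendix A: Minor technical results

**Lemma 15.** *Let $A$ be closed and convex, and let $z_{k+1}=\Pi_A(z_k-\alpha g_k)$. For every $u\in A$, which may depend on the entire sequence,*
$$\sum_{k=1}^m\langle g_k,z_k-u\rangle\le\frac{\|z_1-u\|^2}{2\alpha}+\frac\alpha2\sum_{k=1}^m\|g_k\|^2.$$

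**Proof.** Sum the inequalities $\|z_{k+1}-u\|^2\le\|z_k-u\|^2-2\alpha\langle g_k,z_k-u\rangle+\alpha^2\|g_k\|^2$. $\square$

**Lemma 16.** *Let $a<\infty$, let $q\in(0,1)$ be a constant, and put $m_k=\lceil q^{-k}\rceil$. Suppose $E_0\le C$ and $E_k\le qE_{k-1}+C\delta_{m_k}$. Then for every $\delta\in(0,1)$ there is a $k$ with $E_k\le\delta$ and $\sum_{j\le k}m_j\le C'M(\delta)$.*

**Proof.** The quantity $\sqrt m\,\delta_m$ is non-decreasing and at least $1$. Hence $\delta_{m_j}\le\sqrt2\,q^{-(k-j)/2}\delta_{m_k}$ for $j\le k$, and $q^k\le2\delta_{m_k}$. Unrolling the recursion gives
$$E_k\le q^kE_0+C\sqrt2\,\delta_{m_k}\sum_{j\le k}q^{(k-j)/2}\le C''\delta_{m_k}.$$
Take the first $k$ with $m_k\ge M(\delta/C'')$. Since the $m_j$ grow geometrically, their sum is at most $C'M(\delta)$. $\square$
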